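# Optimal Prediction Sets under Traffic Shift with Fewer Samples than Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for shifting group proportions face a dilemma: coarse groups leave an uncontrolled within-group mismatch, while fine groups are missing from the calibration sample. We treat every distinct input as its own group, require finite-sample coverage under every covariate shift, and determine the smallest achievable set size when almost no test input has been seen before. A single predictor attains the exact optimal size at every limiting population in the regimes studied, and a matching local lower bound holds for all valid predictors. The optimum solves a one-sided approximation problem. For $G$ inputs, the approximants are polynomials when the sample size is a power of $G$, and band-limited functions when it is of order $G/\log G$. For uniform source traffic, the optimal size falls from the vacuous value $|\mathcal Y|(1-\alpha)$ to the oracle value at $G^{2/3+o(1)}$ records. Under an exact traffic-mixture shift with deterministic labels, the price of not assuming the mixture model is a Christoffel function.

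## 1 Introduction

An LLM judge is calibrated on one stream of prompts and deployed on another. A few prompts repeat, but nearly every deployment prompt is new. Suppose that the label law of each prompt is stable and that nothing else is known about the change in traffic. How small can a prediction set be if it must keep its coverage?

Shihab and Afrin (2026) approach this question through a partition $A$ of the inputs. Their method, CS-WCP, accounts for uncertain group masses and has coverage at least $1-\alpha-\delta_w-\tau_A-\kappa$. Here $\delta_w$ is a confidence budget, $\kappa$ measures conditional shift, and $\tau_A$ measures shift within groups. The method does not control $\tau_A$. Giving each input its own group makes $\tau_A=0$, but CS-WCP then returns the full label set on every unseen input. In this situation, any method that is valid conditionally on the calibration inputs is asymptotically vacuous (Proposition 4).

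We show that informative valid sets nevertheless exist, and we find their optimal size. The information comes from the vanishing fraction of records that repeat. Their pattern of repetition limits how much target traffic can hide on inputs that the source does not produce. Our method builds a confidence set for the *distribution* of group masses and label laws, without estimating the mass of any individual group.

There are three contributions. Theorem 2 gives finite-sample validity without overlap, a ratio model, or a bound on the number of groups. Theorem 3, the main result, identifies the exact limiting optimal size population by population, and shows that the method attains it without knowing the population or the regime. Theorem 5 evaluates this size in closed form for traffic-mixture shifts, and Corollaries 7 and 8 give sharp sample thresholds.

## 2 Related Work

### 2.1 Conformal prediction under distribution shift

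Weighted conformal prediction (WCP) is valid when the density ratio is known (Tibshirani et al., 2019), and Isaev et al. (2026) study minimax limits in that case. Guarantees for learned ratios degrade with the estimation error (Lei and Candès, 2021; Wang and Goel, 2026). Group-weighted conformal prediction improves these guarantees, but assigns an infinite score to unobserved groups (Bhattacharyya and Barber, 2024). For continuous covariates and unrestricted unknown shift, finite-sample guarantees force trivial sets (Qiu et al., 2023). Our results describe the transition between observed groups and continuous covariates. We take from CS-WCP the principle of protecting against every element of a confidence set.

### 2.2 Inference about unseen categories

Zeng et al. (2024) and Tan and Syrgkanis (2026) determine the minimax rate for a treatment effect with a $G$-valued confounder, for which consistency requires $n\gg G/\log G$. These results concern point estimation, assume overlap, and hold in the worst case up to constants.

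Our tools come from the literature on unseen species:

- Linear programs over repetition counts are due to Efron and Thisted (1976) and Valiant and Valiant (2011). Raghunathan et al. (2017) treat several populations.
- One-sided moment bounds go back to Harris (1959) and Mao and Lindsay (2007). Ferreira Pinto and Harms (2025) give recent one-sided guarantees.
- Polynomial approximation and moment matching underlie Raskhodnikova et al. (2009), Orlitsky et al. (2016), and Wu and Yang (2019).
- Combining convex duality with the three-lines theorem follows Polyanskiy and Wu (2019).
- The exponent $2/3$ also governs uniformity testing on an unknown support (Batu and Canonne, 2017).

The new content is an exact, population-wise characterization of prediction-set size under unknown shift, attained by one finite-sample valid method.

## 3 Setting and Assumptions

Let $\mathcal X$ be countable and $\mathcal Y$ finite, and fix $\alpha\in(0,1)$. A frozen map $J:\mathcal X\to\mathcal J$ records the judge's output and any coarse traffic category. The set $\mathcal J$ is finite, and each class $J^{-1}(j)$ is infinite.

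A *model* consists of distributions $p,q$ on $\mathcal X$ and label laws $\eta_x$. The source and target laws are
$$P(x,y)=p_x\eta_x(y),\qquad Q(x,y)=q_x\eta_x(y).$$
We observe $n\ge1$ labeled records from $P$ and $m\ge1$ unlabeled records from $q$, all independent. Put $N=n+m$. A possibly randomized predictor $\Gamma$ is **valid** if
$$\mathbb P\{Y\in\Gamma(X)\}\ge1-\alpha$$
for every model, where $(X,Y)\sim Q$ is independent of the data. Restricting to models with $p_x>0$ whenever $q_x>0$ gives the same predictors: replace $p$ by $(1-\varepsilon)p+\varepsilon q$ and let $\varepsilon\to0$.

**Types.** A type is a tuple $\theta=(j,r,\beta,\eta)$ in
$$\Theta=\mathcal J\times[0,\infty)\times[0,1]\times\Delta_{\mathcal Y}.$$
An input with expected record count $r_x=np_x+mq_x>0$ has type $\theta_x=(J(x),r_x,mq_x/r_x,\eta_x)$. The type of a randomly chosen record has law
$$\Pi=N^{-1}\sum_x r_x\delta_{\theta_x}.$$
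Let $d=|\mathcal Y|+1$ and $\omega=(\beta,(1-\beta)\eta)\in\mathbb R_+^d$. The vector $r\omega$ lists the expected number of target records, indexed by $*$, and of source records with each label.

We write $|k|$ for the coordinate sum of a nonnegative vector and $\|\cdot\|$ for the Euclidean norm. For a measure $\nu$, $|\nu|$ is its mass and $\nu^t$ is its image under $r\mapsto tr$. The indicator of class $j$ is $\mathbf 1_j$.

**Assumption 1 (Rare inputs).** As $N\to\infty$, $m/N\to\gamma\in(0,1)$. For a scale $t=t_N\to\infty$, the laws $\Pi^t$ converge weakly to a probability measure $\mu$, in one of two regimes:

- **Log:** $t=\log N$.
- **Poly$_D$:** an integer $D\ge1$ and a number $r_0>0$ are fixed, and $tr_x\le r_0$ for all $x$.

We call $\mu$ the *profile*. Any probability measure with $\int\beta\,d\mu=\gamma$ is an admissible profile, provided that it lives on $\{r\le r_0\}$ in regime Poly$_D$. Typical inputs have mass of order $1/(Nt)$, so $G=Nt$ plays the role of the number of groups. Assumption 1 is used only to evaluate set size.

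**Rules.** A rule $a\in[0,1]^{\mathcal J\times\mathcal Y}$ includes label $y$ with probability $a_{J(x)y}$. Its coverage is $(N/m)\int u_a\,d\Pi$, where
$$u_a(\theta)=\beta\sum_y a_{jy}\eta(y).$$
Put $Q_{jy}=\gamma^{-1}\int\mathbf 1_j\beta\eta(y)\,d\mu$ and $Q_j=\sum_yQ_{jy}$. The limiting size of the rule is $\operatorname{size}(a)=\sum_{j,y}Q_ja_{jy}$. An oracle that knows the target law of $(J(X),Y)$ achieves
$$S^{\rm or}(\mu)=\min\Big\{\operatorname{size}(a):\sum_{j,y}Q_{jy}a_{jy}\ge1-\alpha\Big\}.$$

## 4 Profile Confidence-Set Prediction

### 4.1 A simultaneous confidence set for the type law

For $k\in\mathbb N_0^d$, let $\operatorname{poi}_k(\lambda)=\prod_l e^{-\lambda_l}\lambda_l^{k_l}/k_l!$. For $k\ne0$, define
$$\mathsf M\nu(j,k)=\int\mathbf 1_j\,\frac{\operatorname{poi}_k(r\omega)}r\,d\nu,$$
with the integrand extended continuously to $r=0$. Set
$$v=1-N^{-1/4},\quad K=\lceil\log^2N\rceil,\quad\delta=\alpha/N,\quad\ell=\log\frac{2|\mathcal J|(K+1)^d}{\delta}.$$
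The predictor $\widehat\Gamma$ has four steps.

1. Draw independent $n'\sim\operatorname{Poi}(vn)$ and $m'\sim\operatorname{Poi}(vm)$. If $n'>n$ or $m'>m$, return $\mathcal Y$. Otherwise use the first $n'$ source and $m'$ target records.
2. Form each input's count vector in $\mathbb N_0^d$. Let $\Phi_{jk}$ be the number of class-$j$ inputs with count vector $k$.
3. Let $\mathcal C$ contain all probability measures $\nu$ on $\Theta$ such that
$$\Big|\sqrt{vN\,\mathsf M\nu(j,k)}-\sqrt{\Phi_{jk}}\Big|\le\sqrt\ell\qquad(j\in\mathcal J,\ 1\le|k|\le K).$$
4. With $\widehat Q_j$ the empirical target class frequencies, use a rule minimizing $\sum_{j,y}\widehat Q_ja_{jy}$ subject to
$$\frac Nm\inf_{\nu\in\mathcal C}\int u_a\,d\nu\ge1-\alpha+\delta.\tag{1}$$
If $\mathcal C$ is empty or no rule is feasible, return $\mathcal Y$.

**Theorem 2 (Coverage).** *For every model and all $n,m$, with probability at least $1-\delta$ the training-conditional coverage of $\widehat\Gamma$ is at least $1-\alpha+\delta$. In particular, $\widehat\Gamma$ is valid.*

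On a general input space, the method can be applied to a countable partition $A$ that refines $J$. The total variation argument of Shihab and Afrin then gives coverage at least $1-\alpha-\tau_A-\kappa$.

### 4.2 Exact optimal size

Define a linear space $\mathcal H$ of *certificates*. In regime Poly$_D$, it consists of the real polynomials on $\mathbb R^d$ of degree at most $D$ that vanish at $0$. In regime Log, it consists of the entire functions on $\mathbb C^d$, real on $\mathbb R^d$, that for some $C$ satisfy
$$|h(\xi)|\le C|\xi|\quad(\xi\in\mathbb R_+^d),\qquad|h(w^2)|\le C(1+\|w\|)^Ce^{2\|\operatorname{Im}w\|}\quad(w\in\mathbb C^d).\tag{2}$$
Here $w^2$ is the coordinatewise square.

For $h=(h_j)\in\mathcal H^{\mathcal J}$, let $\phi_h(\theta)=h_j(r\omega)/r$, extended continuously to $r=0$. Define
$$V_\mu(a)=\frac1\gamma\sup\Big\{\int\phi_h\,d\mu:\ \phi_h\le u_a\text{ on }\Theta\Big\},$$
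$$S^*(\mu)=\min\{\operatorname{size}(a):V_\mu(a)\ge1-\alpha\}.$$
The next theorem shows that $V_\mu(a)$ is the part of the rule's coverage that data can certify.

**Theorem 3 (Optimal set size).** *Let $\mu$ be any profile.*

*(a) In regime Log, or in regime Poly$_D$ with $t^{D-1}\log N=o(N)$, every sequence of models with profile $\mu$ satisfies*
$$\limsup\mathbb E|\widehat\Gamma(X)|\le S^*(\mu).$$

*(b) In regime Log, or in regime Poly$_D$ with $N=o(t^D)$, every sequence of valid predictors satisfies*
$$\liminf\mathbb E|\Gamma(X)|\ge S^*(\mu)$$
*along some sequence of models with profile $\mu$.*

The competitors in (b) may know $\mu$, may depend arbitrarily on the test input, and need only marginal coverage. With $t=G/N$, both polynomial conditions hold when
$$G^{1-1/D}\log^{1/D}G\ll N\ll G^{1-1/(D+1)}.$$
The optimal size is therefore a step function of $\log N/\log G$.

### 4.3 Why conditioning on the groups fails

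**Proposition 4.** *Suppose that, in every model, $\Gamma$ has coverage at least $1-\alpha$ conditionally on the source inputs $X_1,\dots,X_n$. Then every model satisfies*
$$\mathbb E|\Gamma(X)|\ge|\mathcal Y|\big(1-\alpha-\mathbb P\{X\in\{X_1,\dots,X_n\}\}\big).$$

Under Assumption 1, the last probability is at most $(N/m)\int\min(1,r/t)\,d\Pi^t\to0$. Exchangeability within groups therefore cannot yield informative sets. A method must also use the randomness of the group counts.

## 5 Explicit Sizes and Thresholds

### 5.1 The price of not assuming the mixture model

Let $\mathcal F$ consist of the functions $f\ge0$ on $[0,\infty)$ with $f(0)=1$ that are

- polynomials of degree at most $D-1$, in regime Poly$_D$;
- entire with $|f(w^2)|\le Ce^{2|\operatorname{Im}w|}$ for some $C$, in regime Log.

For a finite measure $\rho$ on $[0,\infty)$, put
$$\Lambda(\rho)=\inf_{f\in\mathcal F}\int f\,d\rho.$$
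This is the classical Christoffel function of $\rho$ at zero in the polynomial case, and its band-limited analogue otherwise.

Let $\mu_{jy}$ and $\mu^P_{jy}$ be the images of $\gamma^{-1}\mathbf 1_j\beta\eta(y)\,\mu$ under $r$ and $r(1-\beta)$, respectively. They describe the pooled frequency and the source frequency of a target input, and both have mass $Q_{jy}$. Write $\underline a_j=\min_ya_{jy}$.

**Theorem 5 (Christoffel formula).**

*(a) Every profile satisfies*
$$V_\mu(a)\ge\sum_{j,y}\big[Q_{jy}a_{jy}-\Lambda(\mu^P_{jy})(a_{jy}-\underline a_j)\big].$$

*(b) Suppose that, $\mu$-almost surely, $\beta$ equals a constant $\beta_j<1$ on each class and $\eta$ is a point mass. Then*
$$V_\mu(a)=\sum_{j,y}\big[Q_{jy}a_{jy}-\Lambda(\mu_{jy})(a_{jy}-\underline a_j)\big].$$

Part (b) is an exact traffic-mixture shift with deterministic labels. A predictor that may not assume this model must act as if target mass $\Lambda(\mu_{jy})$ could carry an arbitrary label, and it need concede nothing more.

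**Proposition 6 (Values of $\Lambda$).** *Let $c>0$.*

*(a) In regime Log, a measure $\rho$ on $[c,\infty)$ has $\Lambda(\rho)\le|\rho|\operatorname{sech}^2\sqrt c$. Equality holds for the probability measure*
$$\rho_c=\sqrt c\,\tanh\sqrt c\ \sum_{l\in\mathbb Z}\frac{\delta_{c+\pi^2l^2}}{c+\pi^2l^2}.$$

*(b) In regime Poly$_D$ with $D\ge2k+1\ge3$, we have $\Lambda(\delta_c)=0$. A measure $\rho$ on $[c,bc]$, with $b>1$, has $\Lambda(\rho)\le|\rho|/T_k\big(\frac{b+1}{b-1}\big)^2$, where $T_k$ is the Chebyshev polynomial.*

For example, suppose that the source masses of $G$ inputs lie within a factor of two and that $q/p$ is bounded. Then $G^{4/5+o(1)}$ records certify at least $288/289$ of any rule's coverage, since $T_2(3)=17$.

### 5.2 Sharp thresholds

**Corollary 7 (All or nothing at $G^{2/3}$).** *Let $t=G/N\to\infty$, and consider models whose masses $p_x,q_x$ are uniformly $O(1/G)$.*

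*(a) If $N=o(G^{2/3})$, then at every profile the lower bound of Theorem 3(b) holds with the value $|\mathcal Y|(1-\alpha)$.*

*(b) Suppose that $N\gg G^{2/3}\log^{1/3}G$, that $p$ is uniform on $G$ unknown inputs, and that $q/p$ is bounded. Then $\limsup\mathbb E|\widehat\Gamma(X)|\le S^{\rm or}(\mu)$ for arbitrary label laws.*

For binary labels, the value in (a) is the bound $2(1-\alpha)$ that Shihab and Afrin derive under unrestricted conditional shift. Here it arises with no conditional shift.

**Corollary 8 (Certifying a perfect judge).** *Let $\mathcal Y=\{0,1\}$, $|\mathcal J|=1$ and $\alpha<1/2$. Consider the profile of models with $P=Q$ and $Y\equiv0$. Let $\rho$ be its $r$-marginal and $\Lambda=\Lambda(\rho)$. Then*
$$S^*(\mu)=\begin{cases}(1-\alpha)/(1-\Lambda),&\Lambda\le\alpha,\\2-\alpha/\Lambda,&\alpha\le\Lambda\le1/2,\\2(1-\alpha),&\Lambda\ge1/2.\end{cases}$$
*In regime Log, $S^*(\mu)\le1$ for all $\rho$ on $[c,\infty)$ if and only if $c\ge\operatorname{artanh}^2\sqrt{1-\alpha}$.*

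At $90\%$ coverage, for rare inputs of mass at least $1/G$, the threshold is $N\approx3.307\,G/\log G$. It does not depend on $\gamma$, so an unlabeled target record is worth as much here as a labeled source record. By Theorem 5(a), the same number of *source* records suffices under any shift satisfying Assumption 1.

## Limitations

Validity is finite-sample, but optimality is asymptotic, and convergence in regime Log may be slow. The lower bound is local: it allows inputs to be renamed and the population to be perturbed by a vanishing amount. We do not treat the boundaries between polynomial regimes, or the gains available from a known small alphabet. The method gives no credit to very frequent inputs, for which group-weighted calibration is the natural tool. Repetitions must arise from independent sampling, so deduplicated data do not qualify. We report no experiments or running-time analysis.

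## Ethical Considerations

The guarantee averages over target traffic and promises nothing for a particular prompt or subpopulation. Counting repetitions requires matching inputs across two streams, which may need privacy safeguards.

## Appendix A: Proofs

### A.1 Preliminaries

For a bounded array $c=(c_{jk})_{k\ne0}$, define
$$\mathsf M^*c(\theta)=\sum_{k\ne0}c_{jk}\operatorname{poi}_k(r\omega)/r.$$
Then $\int\mathsf M^*c\,d\nu=\langle c,\mathsf M\nu\rangle$. Since $(1-e^{-r})/r\le1$, we have $|\mathsf M^*c|\le\|c\|_\infty$ and $\|\mathsf M\nu\|_1\le|\nu|$.

The function $V_\mu$ is concave and takes values in $[0,1]$. The certificate $h_j(\xi)=\xi_*$ has $\phi_h=\beta$. Hence $V_\mu(\mathbf 1)=1$, and subtracting multiples of this certificate shows that $V_\mu$ is $1$-Lipschitz in the supremum norm. In particular, the minimum defining $S^*$ is attained.

For $z\in\mathbb C$,
$$|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2.\tag{3}$$
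The left side is subadditive, so
$$\Big|\operatorname{Im}\Big(\sum_lw_l^2\Big)^{1/2}\Big|\le\|\operatorname{Im}w\|.\tag{4}$$

### A.2 Proof of Theorem 2

Extend both samples to infinite independent streams, so that $\Phi$ is defined even when Step 1 overflows. The count vectors are independent with laws $\operatorname{poi}(vr_x\omega_x)$. Thus $\Phi_{jk}$ is a sum of independent Bernoulli variables with mean $b=vN\,\mathsf M\Pi^v(j,k)$.

The Chernoff exponent at level $z$, on either side of the mean, is at least
$$z\log(z/b)-z+b\ge(\sqrt z-\sqrt b)^2.$$
Each constraint in Step 3 therefore fails for $\Pi^v$ with probability at most $2e^{-\ell}$. By a union bound, $\Pi^v\in\mathcal C$ with probability at least $1-\delta$.

The function $u_a$ does not depend on $r$. On this event, every rule satisfying (1) thus has coverage at least $1-\alpha+\delta$, as does the full set. Finally, $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$. ∎

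### A.3 Proof of Theorem 3(a)

Fix $a$ with $V_\mu(a)>1-\alpha$. Choose $h$ with $\phi_h\le u_a$ and $\int\phi_h\,d\mu>\gamma(1-\alpha)$. We show that $a$ satisfies (1) with probability tending to one.

Step 1 overflows with probability $o(1)$, by Chebyshev's inequality. On the event $\Pi^v\in\mathcal C$, every $\nu\in\mathcal C$ satisfies
$$|\mathsf M\nu-\mathsf M\Pi^v|\le2e_N\sqrt{\mathsf M\Pi^v}+e_N^2\qquad(1\le|k|\le K),\tag{5}$$
where $e_N=2\sqrt{\ell/(vN)}=O(\sqrt{\log N/N})$.

**Regime Poly$_D$.** Let $\psi(\theta)=e^{-r}\phi_h(j,tr,\beta,\eta)$. Since $u_a$ is nonnegative and free of $r$, we have $\psi\le u_a$. If $h_j=\sum_kh_{jk}\xi^k$, then $\psi=\mathsf M^*c$ with $c_{jk}=k!\,h_{jk}t^{|k|-1}$ for $1\le|k|\le D$. Also $\mathsf M\Pi^v(j,k)\le(r_0/t)^{|k|-1}$. By (5), uniformly over $\mathcal C$,
$$\int u_a\,d\nu\ge\int\psi\,d\Pi^v-O\big(e_Nt^{(D-1)/2}+e_N^2t^{D-1}\big).$$
The error tends to zero by hypothesis. Weak convergence gives $\int\psi\,d\Pi^v\to\int\phi_h\,d\mu$.

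**Regime Log.** Fix $b\in(0,1)$ and let
$$\psi(\theta)=e^{-r/\sqrt t}\phi_h(j,btr,\beta,\eta)\le u_a(\theta).$$
Put $t'=bt/(1-t^{-1/2})$. Expanding $e^rr\psi$ in powers of $r\omega$ gives $\psi=\mathsf M^*c$, where
$$c_{jk}=\frac{(1-t^{-1/2})^{|k|}}{bt}\,\partial^k\Big[e^{\sum_lz_l}h_j(t'z)\Big]_{z=0}.$$

Apply Cauchy's estimate on the torus $|z_l|=k_l$, and write $z=w^2$. By (2) and (3), the modulus of the bracket is at most
$$C(1+\sqrt{t'|k|})^C\exp\big(|k|-2\|\operatorname{Im}w\|^2+2\sqrt{t'}\|\operatorname{Im}w\|\big)\le C(1+\sqrt{t'|k|})^Ce^{|k|+t'/2}.$$
Since $i!\,e^ii^{-i}\le e\sqrt i$ for $i\ge1$, it follows that
$$|c_{jk}|\le C'(t|k|)^{C'}\exp\big(t'/2-|k|/\sqrt t\big).$$

For $|k|>K\ge t^2$, this tends to zero uniformly, so these coefficients change $\psi$ by $o(1)$ uniformly. There are $N^{o(1)}$ other coefficients, each of modulus at most $N^{b/2+o(1)}$. By (5), uniformly over $\mathcal C$,
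$$\int u_a\,d\nu\ge\int\psi\,d\Pi^v-N^{(b-1)/2+o(1)}-o(1).$$
As $\phi_h$ is bounded and continuous, $\int\psi\,d\Pi^v\to\int\phi_h(j,br,\beta,\eta)\,d\mu$. This exceeds $\gamma(1-\alpha)$ when $b$ is close to one.

**Conclusion.** In both regimes, $a$ is feasible with probability tending to one. The empirical and true target class masses converge to $Q_j$, so $\limsup\mathbb E|\widehat\Gamma(X)|\le\operatorname{size}(a)$. Let $a^*$ attain $S^*(\mu)$. By concavity, this bound applies to $a=(1-\varepsilon)a^*+\varepsilon\mathbf 1$. Let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3(b)

We first construct, for each rule, a population that resembles $\mu$ but on which the rule covers only about $V_\mu(a)$. We then reduce an arbitrary predictor to a rule.

Put $R=\log^2N$ and $\Theta_N=\{1/(tN)\le r\le R\}$. Define:

| Regime | $\Theta_N'$ | $B$ |
|---|---|---|
| Log | $\Theta_N$ | $\sqrt N\log^{d+2}N$ |
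| Poly$_D$ | $\Theta_N\cap\{r\le r_0/t\}$ | $\sqrt{Nt^D}$ |

In the second case, $N\ll B\ll t^D$. Let $\mu_N$ be obtained from $\mu$ by dividing $r$ by $t$ and clipping it to $[1/(tN),R]$. For large $N$ it lives on $\Theta_N'$, and $\mu_N^t\to\mu$.

**Lemma 9.** *Fix a rule $a$ and $\varepsilon\in(0,1)$. For large $N$, there are finite nonnegative measures $\sigma$ on $\Theta_N'$ and $\nu$ on $\Theta_N$ such that*
$$\int u_a\,d\nu+\frac{|\sigma|}\varepsilon+B\|\mathsf M(\mu_N+\sigma-\nu)\|_1\le\gamma V_\mu(a)+\varepsilon.\tag{6}$$

*Proof.* Write the last term on the left as a maximum over $\|c\|_\infty\le B$. This ball is convex and weak-star compact. The resulting objective is affine in $(\sigma,\nu)$, and is affine and weak-star continuous in $c$. Under these conditions Fan's (1953) minimax theorem exchanges the infimum and the maximum. The infimum of the left side of (6) therefore equals
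$$\max\Big\{\int\mathsf M^*c\,d\mu_N:\ \|c\|_\infty\le B,\ \ \mathsf M^*c\le u_a\text{ on }\Theta_N,\ \ \mathsf M^*c\ge-1/\varepsilon\text{ on }\Theta_N'\Big\}.\tag{7}$$

Take a maximizer and define the entire functions
$$H_j(\xi)=t\sum_{k\ne0}c_{jk}\operatorname{poi}_k(\xi/t).$$
They vanish at zero, and $\phi_H(j,tr,\beta,\eta)=\mathsf M^*c(j,r,\beta,\eta)$.

We claim that every subsequence has a further subsequence along which each $H_j$ converges locally uniformly on $\mathbb C^d$ to some $h_j\in\mathcal H$. Given the claim, derivatives converge too, so $\phi_H\to\phi_h$ locally uniformly and $\phi_h\le u_a$ on $\Theta$. Since $|\phi_H|\le1/\varepsilon$ on the support of $\mu_N^t$, the value (7) converges along that subsequence to $\int\phi_h\,d\mu\le\gamma V_\mu(a)$. This proves the lemma.

*Claim in regime Poly$_D$.* The Taylor series of $H_j$ is dominated coefficientwise by that of $tB\exp(2\sum_l\xi_l/t)$. Its terms of degree above $D$ therefore sum to $O(Bt^{-D})=o(1)$ on compact sets. The remaining polynomial is uniformly bounded on $\{\xi\ge0:r_0/2\le|\xi|\le r_0\}$, which has nonempty interior. Its coefficients are thus bounded, and a subsequence converges.

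*Claim in regime Log.* Let $g(w)=H_j(w^2)$. By (3),
$$|g(w)|\le tB\exp(2\|\operatorname{Im}w\|^2/t),\qquad tB=e^{t/2+o(t)}.\tag{8}$$
For real $w$ with $\|w\|^2\le tR=t^3$,
$$|g(w)|\le1+\|w\|^2/\varepsilon.\tag{9}$$
Indeed, the constraints in (7) give this when $\|w\|^2\ge1/N$. For smaller $w$, $|g(w)|\le B\|w\|^2\le1$.

Fix a real vector $x$ with $\|x\|\le t$ and a real unit vector $\mathbf e$. On the strip $0\le\operatorname{Im}z\le t/2$, consider
$$F(z)=\frac{g(x+z\mathbf e)\exp(-z^2/t^{3/2})}{(z+i(1+\|x\|))^2}.$$
It is analytic, and bounded by (8). For large $t$, its boundary values satisfy the following bounds.

- For real $|z|\le t^{3/2}/2$, (9) gives $|F|\le2/\varepsilon$.
- For other real $z$, (8) gives $|F|\le tB\exp(-t^{3/2}/4)\le1$.
- For $\operatorname{Im}z=t/2$, (8) gives $|F|\le tB\exp(t/2+\sqrt t/4)=e^{t+o(t)}$.

The three-lines theorem at $z=iy$ now yields
$$|g(x+iy\mathbf e)|\le\frac2\varepsilon(1+\|x\|+y)^2e^{(2+o(1))y}\qquad(0\le y\le t/2),$$
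uniformly in $x$ and $\mathbf e$. Hence the $H_j$ are locally uniformly bounded, and Montel's theorem gives a convergent subsequence. Its limit satisfies the second bound in (2). The first follows from the constraints in (7). ∎

**Step 1: a null and finitely many alternatives.** Fix a small $\varepsilon>0$. Below, constants in $O(\varepsilon)$ depend only on $\alpha,\gamma,|\mathcal J|,|\mathcal Y|$. Let $a^1,\dots,a^I$ be an $\varepsilon$-net of rules in the supremum norm. Apply Lemma 9 to each $a^i$ with parameter $\varepsilon/I$, obtaining $\sigma_i,\nu_i$. The right side of (6) is at most $2$, so $|\sigma_i|\le2\varepsilon/I$.

In regime Poly$_D$, put $U=0$. In regime Log, let $U$ be the law under which $j$ is uniform and $r\omega$ is independently uniform on $[1,4R]^d$. For $k_l\le2R$, a $\operatorname{Gamma}(k_l+1)$ variable lies in $[1,4R]$ with probability bounded away from zero. Thus, for a constant $c_0>0$,
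$$\mathsf MU(j,k)\ge c_0R^{-d-1}\qquad(1\le|k|\le2R).\tag{10}$$

Define the nonnegative measures
$$\zeta_0=(1+\varepsilon)\mu_N+\sum_i\sigma_i+\varepsilon U,\qquad\zeta_i=\zeta_0-\mu_N-\sigma_i+\nu_i.$$
With $\Delta^i=\mathsf M(\zeta_0-\zeta_i)$, we have
$$|\zeta_0-\mu_N|\le4\varepsilon,\qquad\int u_{a^i}\,d\zeta_i\le\gamma V_\mu(a^i)+5\varepsilon,\qquad\|\Delta^i\|_1\le2/B.\tag{11}$$

**Step 2: their expected counts are close.** On $\Theta_N$, $(1-e^{-r})/r\ge1/(2R)$. Hence $|\nu_i|\le2R\|\mathsf M\nu_i\|_1=O(R)$. For $r\le R$ and large $R$,
$$\sum_{|k|>2R}|k|\operatorname{poi}_k(r\omega)/r=\mathbb P\{\operatorname{Poi}(r)>2R-1\}\le e^{-R/3}.$$
Therefore
$$\sum_j\sum_{|k|>2R}|k|\,|\Delta^i_{jk}|=O(Re^{-R/3})=o(1/N).\tag{12}$$
Moreover, $\sum_kk_l\,\mathsf M\zeta(j,k)=\int\mathbf 1_j\omega_l\,d\zeta$, and $R/B\to0$. So (11) and (12) give
$$\int\omega_l\,d\zeta_i=\int\omega_l\,d\zeta_0+o(1)\quad\text{for every }l.\tag{13}$$

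We also have
$$N\sum_{j,k}\Big(\sqrt{\mathsf M\zeta_0(j,k)}-\sqrt{\mathsf M\zeta_i(j,k)}\Big)^2\to0.\tag{14}$$
In regime Poly$_D$, the left side is at most $N\|\Delta^i\|_1\le2N/B\to0$. In regime Log, (12) handles $|k|>2R$. By (10), the other terms contribute at most
$$\frac{NR^{d+1}\|\Delta^i\|_1^2}{c_0\varepsilon}\le\frac4{c_0\varepsilon\log^2N}.$$

**Step 3: random models.** For $i=0,\dots,I$, define an experiment $\mathbb P_i$ as follows. Draw a Poisson process of types with the finite intensity $N\zeta_i(d\theta)/r$. Name each point by an independent uniform draw from a finite subset of $J^{-1}(j)$. Use the same subsets for all $i$, so large that the names are distinct with probability $1-o(1)$. Distinct names define a model with $q\propto r\beta$, $p\propto r(1-\beta)$ and label laws $\eta$.

Give each point an independent count vector with law $\operatorname{poi}(r\omega)$. Create the corresponding source and target records, and shuffle each list. Given the model, these are independent i.i.d. samples of Poisson sizes.

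The total target intensity and the number of target records both have mean $N\int\beta\,d\zeta_i$ and variance $O(NR)$. By (13), this mean is at least $(1+\varepsilon-o(1))m$. The analogous statement holds for the source. With probability $1-o(1)$, there are thus at least $n$ source and $m+1$ target records.

Run $\Gamma$ on the first $n$ and $m$ of them. Take the next target record as $X$, and draw $Y$ from its point's label law. Up to $o(1)$ in total variation, this is the original experiment averaged over models. Validity gives
$$\mathbb P_i\{Y\in\Gamma(X)\}\ge1-\alpha-o(1).\tag{15}$$

The numbers of points with class $j$ and count vector $k\ne0$ are independent Poisson variables with means $N\mathsf M\zeta_i(j,k)$. Two such arrays with means $b,b'$ have Hellinger affinity $\exp\{-\frac12\sum(\sqrt b-\sqrt{b'})^2\}$. By (14), the laws under $\mathbb P_0$ and $\mathbb P_i$ are at total variation distance $o(1)$.

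Let $\mathcal S$ be the event that there are enough records and that the test record is the only record of its point. The data, $X$ and $\mathbf 1_{\mathcal S}$ are generated from the Poisson array by a kernel that does not depend on $i$. Their joint laws are therefore also at distance $o(1)$.

**Step 4: reduction to a rule.** Put $b^i_j=\int\mathbf 1_j\beta e^{-r}\,d\zeta_i$. This is the coordinate of $\mathsf M\zeta_i$ for a single target record, so $b^i_j=b^0_j+o(1)$. The test record is uniform among the target records, and $r\to0$ in $\mu_N$-probability. Hence
$$\mathbb P_0\{\mathcal S,J(X)=j\}=\frac{b^0_j}{\int\beta\,d\zeta_0}+o(1)=Q_j+O(\varepsilon)+o(1).\tag{16}$$
In particular, $\mathbb P_i(\mathcal S^c)=O(\varepsilon)+o(1)$.

Define the rule
$$a_{jy}=\mathbb P_0\{y\in\Gamma(X)\mid\mathcal S,J(X)=j\},$$
with value zero if the conditioning event is null. Under $\mathbb P_i$, condition on all the records. On $\mathcal S\cap\{J(X)=j\}$, the marking theorem for Poisson processes shows that the test point's type has law $\mathbf 1_j\beta e^{-r}\zeta_i/b^i_j$. By Step 3 and (16),
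$$\mathbb P_i\{\mathcal S,Y\in\Gamma(X)\}=\frac{\int u_ae^{-r}\,d\zeta_i}{\int\beta\,d\zeta_0}+o(1)\le\frac1\gamma\int u_a\,d\zeta_i+o(1).$$

Choose $i$ with $\|a-a^i\|_\infty\le\varepsilon$. Then (11), (13), (15) and the Lipschitz property give
$$V_\mu(a)\ge1-\alpha-O(\varepsilon)-o(1).$$
By concavity, mixing $a$ with $\mathbf 1$ at weight $O(\varepsilon)+o(1)$ makes it feasible for $S^*(\mu)$. Using (16) again,
$$\mathbb E_0|\Gamma(X)|\ge\operatorname{size}(a)-O(\varepsilon)-o(1)\ge S^*(\mu)-O(\varepsilon)-o(1).\tag{17}$$

**Step 5: a deterministic sequence.** Let $\varepsilon=\varepsilon_N\to0$ slowly enough that all the preceding $o(1)$ terms still vanish. For bounded continuous $f$, the sum $N^{-1}\sum r\,f(j,tr,\beta,\eta)$ over the null process has mean $\int f\,d\zeta_0^t\to\int f\,d\mu$ and variance $O(R/N)$.

Normalizing the total intensities to $n$ and $m$ multiplies them by factors that tend to one in probability. By Step 3, these factors are at most one with probability tending to one. Thus the random model has $\Pi^t\to\mu$ in probability. In regime Poly$_D$, it also has $tr_x\le r_0$ for all $x$ with probability tending to one.

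Restrict to events of probability $1-o(1)$ on which these properties hold uniformly. Since $|\Gamma|\le|\mathcal Y|$, (17) shows that some model in each event has expected size at least $S^*(\mu)-o(1)$. ∎

### A.5 Proof of Proposition 4

Condition on the source inputs and fix $y$. Change $\eta_x$ to $\delta_y$ at every input outside the source sample. This leaves the conditional law of the data and $X$ unchanged. Conditional validity in the changed model gives
$$1-\alpha\le\mathbb P\{y\in\Gamma(X)\mid X_1,\dots,X_n\}+q(\{X_1,\dots,X_n\}).$$
Sum over $y$ and take expectations. ∎

### A.6 Proof of Theorem 5

Put $\tilde a_{jy}=a_{jy}-\underline a_j\ge0$, and choose any $f_{jy}\in\mathcal F$.

**(a)** With $\xi_+=\sum_y\xi_y$, let
$$h_j(\xi)=\underline a_j\xi_*+\xi_*\sum_y\tilde a_{jy}\xi_y\frac{1-f_{jy}(\xi_+)}{\xi_+}.$$
This function is entire because $f_{jy}(0)=1$, and
$$\phi_h=u_a-\beta\sum_y\tilde a_{jy}\eta(y)f_{jy}(r(1-\beta))\le u_a.$$
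In regime Poly$_D$, it has degree at most $D$. In regime Log, boundedness of $\phi_h$ and (4) give (2). Integrate and optimize over the $f_{jy}$.

**(b), lower bound.** Let $\chi(r)=1-r^{-1}\sin^2\sqrt r$ in regime Log. In regime Poly$_D$, let $\chi(r)=r+r^{D-1}$ if $D\ge2$, and $\chi=0$ if $D=1$. In each case, $|1-f_{jy}|$ is at most a constant times $\chi$ on $[0,\infty)$.

The linear form $L_{jy}=\beta_j\omega_y/(1-\beta_j)$ satisfies, for every $\varepsilon>0$,
$$|L_{jy}-\beta\eta(y)|\le\frac{|\beta-\beta_j|}{1-\beta_j}\le\frac{\varepsilon+(\beta-\beta_j)^2/\varepsilon}{1-\beta_j}.$$
So, for a large constant $C$ independent of $\varepsilon$,
$$\phi=\underline a_j\beta+\sum_y\tilde a_{jy}(1-f_{jy}(r))L_{jy}-C\chi(r)\Big(\varepsilon+\frac{(\beta-\beta_j)^2}\varepsilon\Big)\le u_a.$$

In the coordinates $\xi=r\omega$, we have $r=\sum_l\xi_l$ and
$$r\chi(r)(\beta-\beta_j)^2=\frac{\chi(r)}r(\xi_*-\beta_jr)^2.$$
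Thus $r\phi$ is entire, and it belongs to $\mathcal H$ by the same checks as in (a). On the support of $\mu$,
$$\phi=u_a-\beta\sum_y\tilde a_{jy}\eta(y)f_{jy}(r)-C\varepsilon\chi(r).$$
Integrate, let $\varepsilon\to0$, and optimize over the $f_{jy}$.

**(b), upper bound.** Let $\phi_h\le u_a$. At $r=0$, $\phi_h=\nabla h_j(0)\cdot\omega$. Taking $\beta=1$ gives $\partial_*h_j(0)\le\underline a_j$, and taking $\beta=0$ gives $\partial_yh_j(0)\le0$. Therefore
$$\phi_h(j,0,\beta,\eta)\le\beta\underline a_j.\tag{18}$$

The measure $\mu$ lives on the rays $\{(j,r,\beta_j,\delta_y):r\ge0\}$. On such a ray, $f(r)=u_a-\phi_h$ is nonnegative, and $f(0)\ge\beta_j\tilde a_{jy}$ by (18).

If $f(0)>0$, then $f/f(0)\in\mathcal F$. This is immediate for polynomials. In regime Log, $f(w^2)$ has exponential type at most $2$, because $\|\sqrt\omega\|=1$, and it is bounded on $\mathbb R$. Any such function is $O(e^{2|\operatorname{Im}w|})$ (Boas, 1954, Theorem 6.2.4).

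The ray thus contributes at least $\gamma\tilde a_{jy}\Lambda(\mu_{jy})$ to $\int(u_a-\phi_h)\,d\mu$. This also holds if $f(0)=0$, since the bound is then zero. Sum over the rays. ∎

### A.7 Proof of Proposition 6

**(a)** By (4), $f(r)=\cos^2\sqrt{r-c}\,/\cosh^2\sqrt c$ belongs to $\mathcal F$. It gives the upper bound. The measure $\rho_c$ has mass one because $\sum_l(c+\pi^2l^2)^{-1}=\coth(\sqrt c)/\sqrt c$.

For any $f\in\mathcal F$, integrate
$$\frac{f(c+w^2)}{(c+w^2)\sin2w}$$
over centered squares whose half-sides are odd multiples of $\pi/4$. By (4), the integrand is $O(|w|^{-2})$ there, so the residues sum to zero. The poles are at $\pm i\sqrt c$ and $l\pi/2$, which gives
$$\frac1{\sqrt c\,\sinh2\sqrt c}=\frac12\sum_{l\in\mathbb Z}(-1)^l\frac{f(c+\pi^2l^2/4)}{c+\pi^2l^2/4}\le\frac{\int f\,d\rho_c}{2\sqrt c\,\tanh\sqrt c}.$$
The inequality drops the nonpositive odd terms. Hence $\int f\,d\rho_c\ge\operatorname{sech}^2\sqrt c$.

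**(b)** Use $f(r)=(1-r/c)^2$ and $f(r)=T_k\big(\frac{b+1-2r/c}{b-1}\big)^2\big/T_k\big(\frac{b+1}{b-1}\big)^2$, respectively. ∎

### A.8 Proofs of Corollaries 7 and 8

For Corollary 7(a), we have $N=o(t^2)$, so Theorem 3(b) applies with $D=2$. Any $\phi_h\le u_a$ is then affine in $r$ and bounded above, hence nonincreasing in $r$. By (18),
$$V_\mu(a)\le\sum_jQ_j\underline a_j\le\operatorname{size}(a)/|\mathcal Y|.$$
Thus $S^*(\mu)\ge|\mathcal Y|(1-\alpha)$.

For Corollary 7(b), we have $t^2\log N=o(N)$, so Theorem 3(a) applies with $D=3$. On the support of $q$, $tnp_x\to1-\gamma$. Each $\mu^P_{jy}$ is therefore concentrated at $1-\gamma$. Theorem 5(a) and Proposition 6(b) give $S^*(\mu)\le S^{\rm or}(\mu)$.

For Corollary 8, Theorem 5(b) gives
$$V_\mu(a)=(1-\Lambda)a_0+\Lambda\min(a_0,a_1).$$
In the three stated ranges of $\Lambda$, the minimum of $a_0+a_1$ subject to $V_\mu(a)\ge1-\alpha$ is attained at
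$$\Big(\frac{1-\alpha}{1-\Lambda},0\Big),\qquad\Big(1,1-\frac\alpha\Lambda\Big),\qquad(1-\alpha,1-\alpha),$$
respectively. So $S^*(\mu)\le1$ exactly when $\Lambda\le\alpha$. By Proposition 6(a), this holds for all $\rho$ on $[c,\infty)$ exactly when $\operatorname{sech}^2\sqrt c\le\alpha$, that is, when $c\ge\operatorname{artanh}^2\sqrt{1-\alpha}$. ∎
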